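# Near-Minimax Confidence Intervals for Generic Sparse Effects on Every Design, with Application to Subgroup Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce a polynomial-time method that selects among $K$ effects in a sparse linear regression and returns confidence intervals under no condition on the design matrix. We assume Gaussian errors of known variance and known bounds on the sparsity $s$ and on the size of the coefficients. We also assume that the coefficients are *generic*: each large coefficient has a density that is not too concentrated, as under a normal scale mixture or a random perturbation of a fixed sparse vector. Coverage is averaged over this unknown distribution. Contrasts may be chosen from a noise-added copy of the data, with a Bonferroni correction only for the number reported. When the sample size and the size bound are polynomial in $K$, a single 95% interval is at most 20% longer than the minimax length at sparsity $sK^{o(1)}$, for every design and every contrast. Under a standard complexity hypothesis, no polynomial-time method has this guarantee for arbitrary fixed coefficients.

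**Key Words:** confidence intervals, sparse regression, subgroup analysis, minimax length, smoothed analysis

## 1 Introduction

A researcher who searches hundreds of treatment-by-covariate interactions needs to know which effects matter and how large they are. Ratkovic and Tingley (2016) designed LASSOplus to answer both questions. They sought a computationally practical method that handles saturated designs and attaches short intervals to its discoveries, correcting only for the number of discoveries. Their intervals are approximate, and their oracle inequality rests on a compatibility condition.

Most of the theory for high-dimensional intervals also needs a compatibility or restricted eigenvalue condition. These conditions are NP-hard to check (Dobriban and Fan, 2016), and they can fail outright in a subgroup analysis, where indicators are nested, overlapping, or linearly dependent. This leaves a basic question. For the design actually in hand, how short can a valid interval be, and can such an interval be computed?

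We answer this question up to a subpolynomial change in the sparsity level, for Gaussian errors of known variance. In place of a condition on the design, we use a feature shared by the usual Bayesian sparse priors: large coefficients have continuous distributions. The method needs bounds on the sparsity and size of the coefficients but no other knowledge of their distribution. The support may be arbitrary.

We make three contributions. First, we give a selection algorithm that controls the total size of the omitted effects, after each is residualized on the selected model. Second, we prove a lower bound showing that intervals built from such a bound cannot be much improved. Together these give our main result, Proposition 3: valid intervals, computable in polynomial time, whose length is near the minimax length for the given design and contrast at a somewhat larger sparsity. Third, we show that the continuity assumption cannot be dropped unless SAT has randomized quasi-polynomial algorithms.

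Section 2 reviews existing methods and illustrates the main idea with the LASSO. Section 3 describes the method and Section 4 states its properties. Section 5 discusses subgroup analysis, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Confidence Intervals and Sparsity

We observe

$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_N),$$

where the known error variance has been scaled to one. The design $X$ is any fixed $N\times K$ matrix, $K\ge2$, with columns $x_1,\dots,x_K$ scaled to unit Euclidean length. We want intervals for contrasts $a^\top\beta$ at level $1-\alpha$, with $0<\alpha<1/2$. Write $z_p$ for the upper $p$ quantile of the standard normal distribution.

For a set $T$ of variables, let $P_T^\perp$ project onto the orthogonal complement of their span. The length of the $j$th residualized column is

$$d_j(T)=\|P_T^\perp x_j\|.$$

### 2.1 Existing Methods

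**Debiasing.** The methods of Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014) correct a LASSO fit and bound the remaining bias through its $\ell_1$ error. That bound needs a design condition. For well-conditioned Gaussian designs with unknown covariance, Cai and Guo (2017) find the minimax rate for the interval length and show that adaptation to unknown sparsity is in general impossible. Collier, Comminges and Tsybakov (2017) treat the sum of the coefficients under the identity design.

**Methods without design conditions.** Berk et al. (2013) cover the coefficients of the selected submodel, and Meinshausen (2015) targets the solution of smallest $\ell_1$ norm. Both targets can differ from $\beta$. Gautier and Tsybakov (2011) cover $\beta$ itself, using computable lower bounds on design constants. Their sets can be unbounded when these bounds are loose, and related verifiable conditions reach only sparsity of order $\sqrt N$ (Juditsky and Nemirovski, 2011).

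**Bias-aware intervals.** If $\beta$ lies in a known convex set, linear estimators give nearly minimax intervals on any design (Donoho, 1994). Armstrong, Kolesár and Kwon (2020) develop this approach for regression, with the researcher supplying a bound on a norm of $\beta$. Our last step is their construction. Sparse vectors do not form a convex set, however, so we must find a suitable set from the data and show that little is lost by using it.

### 2.2 Generic Effects and the Minimax Length

**Definition 1 (Generic Effects).** *A random vector $\beta$ is $s$-generic if there is a latent variable, with $\epsilon$ independent of it and $\beta$ jointly, that determines a set $S$ and numbers $\kappa_j$ such that:*

1. *For $j\in S$, the law of $\beta_j$ given the latent variable and $\beta_{-j}$ has a density $p$ with $|u|\,p(u)\le\kappa_j$ for all $u$.*
2. $\mathbb E\big[\sum_{j\in S}\kappa_j+\sum_{j\notin S}|\beta_j|\big]\le s.$

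Two examples show the scope of the definition.

- Take any fixed vector with $s_0$ nonzero entries, and multiply each by an independent uniform variable on $[1-r,1+r]$, where $0<r\le1$. The result is $(s_0/r)$-generic. This is smoothed analysis in the sense of Spielman and Teng (2004).
- Let the $\beta_j$ be independent $\mathcal N(0,\sigma_j^2)$ given scales $\sigma_j$ with any joint law. Taking $S=\{j:\sigma_j>1\}$ shows that $\beta$ is $s$-generic with $s=\mathbb E\sum_j\min(1,\sigma_j)$. The normal spike-and-slab, horseshoe, and LASSOplus priors have this form. No coefficient needs to be exactly zero.

Probabilities below are over $\beta$, $\epsilon$, and any randomization.

**Definition 2 (Minimax Length).** *Let $\mathcal L_m(a)$ be the infimum of the numbers $l$ for which some estimator $\widehat\psi$, possibly randomized, satisfies*

$$\Pr\big(|\widehat\psi(Y)-a^\top\beta|\le l/2\big)\ge1-\alpha$$

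*for every $m$-generic $\beta$ with at most $m$ nonzero entries. It is infinite if there is no such $l$.*

This benchmark is specific to $X$ and $a$, and it allows unlimited computation. Any interval that is valid at every fixed $m$-sparse vector has worst-case length at least $\mathcal L_m(a)$.

### 2.3 The LASSO with a Single Moving Coefficient

Genericity already has a useful consequence for the ordinary LASSO, which minimizes $\frac12\|Y-Xb\|^2+\lambda\|b\|_1$. Let $\widehat\epsilon$ be its residual and $T=\{j:|x_j^\top\widehat\epsilon|=\lambda\}$.

**Lemma 1.** *For every design, every $\lambda\ge1$, and every $s$-generic $\beta$,*

$$\mathbb E\sum_j|\beta_j|\,d_j(T)^2\le2\lambda s .$$

*This holds whatever the error variance.*

**Proof:** Fix the latent variable, $\beta_{-j}$, and $\epsilon$, and let $u=\beta_j$ vary. The residual is the projection of $Y$ onto $\{v:\|X^\top v\|_\infty\le\lambda\}$ (see Tibshirani and Taylor, 2012), so it is Lipschitz in $u$.

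At a point of differentiability, its derivative $\widehat\epsilon{\,}'$ is orthogonal to each $x_l$ with $l\in T$, because $x_l^\top\widehat\epsilon$ is at an extreme value. At nearby points the fit uses only columns in $T$, so $x_j-\widehat\epsilon{\,}'$ lies in their span. Hence $\widehat\epsilon{\,}'=P_T^\perp x_j$, and $x_j^\top\widehat\epsilon$ has derivative $d_j(T)^2$.

Since $|x_j^\top\widehat\epsilon|\le\lambda$, we get $\int d_j(T)^2\,du\le2\lambda$. A variable in $S$ therefore contributes at most $2\lambda\kappa_j$. Any other contributes at most $|\beta_j|$. ∎

Thus the LASSO model nearly spans each important variable, even if it does not contain it. Two shortcomings remain. The model may be very large, and the bound involves $d_j^2$, whereas optimal length calls for $d_j$. The next section removes both.

## 3 The Proposed Method

The method takes as input $\alpha$, a tolerance $\eta>0$, a sparsity bound $1\le s\le K$, and a bound $B\ge\max(N,K,16)$ on $\|\beta\|_1$. The last may be very loose.

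Choose $\gamma\in(0,1)$ with $(1+\gamma)^{3/2}(1-\gamma)^{-2}\le1+\eta$, and put $\delta=\alpha(1-e^{-0.4\gamma})$. If necessary, increase $B$ so that $B\ge16/\delta$. Define

$$\Psi_C=\exp\Big\{C\Big(\sqrt{\log K\,\log\log B}+\log\log B\Big)\Big\}.$$

For fixed $C$, this is $K^{o(1)}$ whenever $\log\log B=o(\log K)$. Unnamed constants $C$ depend only on $\alpha$ and $\eta$.

### 3.1 Splitting the Outcome

Following Rasines and Young (2023), draw an independent $\epsilon'\sim\mathcal N(0,I_N)$ and form

$$Y^{(1)}=Y+\gamma^{-1/2}\epsilon',\qquad Y^{(2)}=Y-\gamma^{1/2}\epsilon'.$$

The two copies have independent errors, with variances $\sigma_1^2=1+1/\gamma$ and $1+\gamma$. Selection uses $y=Y^{(1)}/\sigma_1$.

### 3.2 Selecting the Model

The algorithm is a randomized forward selection with adaptive ridge weights. Its state consists of a set $P$ of picked variables, ridge variances $\tau_j$, and credits $c_j$. Let $Q$ project onto the orthogonal complement of the picked columns, and define

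$$M=Q\Big(I+\sum_j\tau_jQx_jx_j^\top Q\Big)^{-1}Q,\qquad D_j=(x_j^\top Mx_j)^{1/2},\qquad \ell_j=\tau_jD_j^2 .$$

Then $My$ is the residual from a ridge regression that leaves $P$ unpenalized, and $\ell_j$ is a ridge leverage score.

Call $j$ *active* if $D_j>B^{-2}$. For active variables, define scores and partial correlations by

$$\operatorname{sc}_j=\frac{x_j^\top My}{D_j},\qquad \rho_{jl}=\frac{x_j^\top Mx_l}{D_jD_l}.$$

To *balance* the state, repeatedly double $\tau_j$ for the first active $j$ with $\ell_j<c_j$, until there is none.

The tuning constants are

$$n=\lceil\log_2B\rceil,\quad q=10\log B,\quad \lambda_r=10\sqrt q\,2^{n-r},\quad b=\lceil8nq\log B\rceil,\quad \Lambda=\max\big\{b^4,e^{\sqrt{\log K\log b}}\big\}.$$

1. Set $P=\emptyset$ and $\tau_j=c_j=1/K$ for all $j$. Balance.
2. For each level $r=1,\dots,n$, repeat the following until *stop* is drawn.
   - Draw one option with probability proportional to its weight. *Stop* has weight $e^q$. For each active $l$, the two options $(l,\pm)$ have weights $\exp(\pm q\operatorname{sc}_l/\lambda_r)$.
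   - If $(l,\pm)$ is drawn, multiply $c_j$ by $1+\Lambda\rho_{jl}^2$ for every active $j$. Then add $l$ to $P$ and balance.
3. Let $T$ contain $P$ and, independently, each other $j$ with probability $\pi_j=\min(1,16\ell_j\log B)$. If $|T|>s\Psi_{C_0}$, reset $T=\emptyset$. The constant $C_0$ comes from Proposition 1.

Each pick gives credit to the variables correlated with it, and balancing lowers the penalty on variables with credit. A variable can be strongly correlated with only a few picks before the fit absorbs it. This limits what the run can reveal about its coefficient.

The ingredients are borrowed. Balancing is a ridge version of Forster's (2002) scaling, the credits are multiplicative weights, and the draw is the exponential mechanism of McSherry and Talwar (2007). Step 3 is leverage score sampling (Alaoui and Mahoney, 2015). The closest work on arbitrary designs is that of Chandrasekaran, Meka and Stavropoulos (2025), who bound prediction error when the support is uniformly random. They do not consider intervals.

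### 3.3 Confidence Intervals

After seeing $Y^{(1)}$ and $T$, the researcher chooses any number $k\ge1$ of contrasts. These may be the coefficients of the discovered variables. Put

$$R=\sigma_1s\Psi_{C_0},\qquad z=(1+\gamma)^{3/2}z_{\alpha/(2k)}.$$

For each contrast $a$, solve the second-order cone program

$$H(a)=\min_{w\in\mathbb R^N,\ \mu\ge0}\big\{z\|w\|+R\mu:\ |a_j-x_j^\top w|\le\mu\,d_j(T)\text{ for all }j\big\}.\tag{1}$$

Report $w^\top Y^{(2)}\pm H(a)$, or the whole line if (1) is infeasible. The first term of (1) pays for noise and the second for omitted variable bias.

## 4 Statistical Properties

We first state two preliminary results, then combine them. We close by comparing the intervals with least squares and showing the role of genericity.

### 4.1 Preliminary Results

**Proposition 1 (Bound on the Omitted Effects).** *There is a $C_0$, depending only on $\delta$, with the following property. Apply the algorithm of Section 3.2 to $y=X\beta+\epsilon$, where $X$ is any design and $\beta$ is $s$-generic. Then*

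$$\Pr\Big(\|\beta\|_1\le B\ \text{ and }\ \sum_j|\beta_j|\,d_j(T)>s\Psi_{C_0}\Big)\le\delta .$$

*The algorithm uses a number of arithmetic operations, elementary function evaluations, and random draws that is polynomial in $N$, $K$, and $\log B$.*

**Proof:** See Appendix A.

This places $\beta$ in a known convex set. The difficulty of estimating $a^\top\beta$ over such a set is measured by the modulus

$$\omega_T(t,R)=\sup\Big\{a^\top\Delta:\ \|X\Delta\|\le t,\ \sum_jd_j(T)|\Delta_j|\le R\Big\}.$$

The set contains dense vectors, so one might expect it to be much harder than the sparse class. The next result rules this out.

**Proposition 2 (Lower Bound for Every Design).** *For every $X$, $a$, $T$, and $R\ge2$, and every $m\ge C\{\operatorname{rank}(X_T)+R\log R\}$,*

$$\mathcal L_m(a)\ge(1-\gamma)\,\omega_T\big(2(1-\gamma)z_\alpha,\ R\big).$$

**Proof:** See Appendix B.

The proof shows that reversing the signs of a suitable random sparse vector has almost the same effect on the data and the contrast as adding a prescribed dense vector. It combines moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) with Maurey's sampling argument and Lindeberg's replacement method.

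### 4.2 Coverage and Length

**Proposition 3 (Near-Minimax Intervals).** *For every design $X$, the intervals of Section 3 have the following properties.*

1. *Coverage: If $\beta$ is $s$-generic, all $k$ reported intervals cover simultaneously with probability at least $1-\alpha-\Pr(\|\beta\|_1>B)$.*
2. *Length: With $m=s\Psi_C$, every reported interval satisfies, for every outcome,*

$$2H(a)\le(1+\eta)\,\frac{z_{\alpha/(2k)}}{z_\alpha}\,\mathcal L_m(a).$$

**Proof:** See Appendix C.

For $\alpha=0.05$, $k=1$, and $\eta=0.005$, the factor is less than $1.2$. The term $\Psi_C$ changes only the sparsity at which the benchmark is evaluated. No eigenvalue, condition number, or minimum effect size appears, and the Bonferroni correction counts only the reported contrasts.

### 4.3 Comparison to Least Squares and the LASSO

Let

$$v_m(a)=\sup\{a^\top\Delta:\|\Delta\|_0\le m,\ \|X\Delta\|\le1\}.$$

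This is the largest least squares standard error of the contrast among models with $m$ variables.

**Corollary 1.** *For every design and every integer $\nu\ge1$,*

$$H(a)\le v_{\nu+2|T|+1}(a)\sqrt{z^2+R^2/\nu}.$$

Suppose that $\Psi_C=K^{o(1)}$. Taking $\nu=1$ shows that the interval is finite whenever the contrast is estimable in every model of size $sK^{o(1)}$. Taking $\nu$ to be a large multiple of $R^2$ shows that it is essentially no longer than the textbook Bonferroni interval in the least favorable model of size $s^2K^{o(1)}$.

Lemma 1 gives a simpler variant, whose guarantee can be read from its output.

**Corollary 2.** *Obtain $T$ from the LASSO on $Y^{(1)}$ with a fixed $\lambda\ge1$. In (1), replace $d_j(T)$ by $d_j(T)^2$ and take $R=2\lambda s/\delta$. For every design and every $s$-generic $\beta$, the intervals cover simultaneously with probability at least $1-\alpha$. They satisfy the length bound of Proposition 3 with*

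$$m=C\Big\{\operatorname{rank}(X_T)+\frac{\lambda s}{\phi}\log\frac{2\lambda s}{\phi}\Big\},$$

*where $\phi$ is the smallest nonzero $d_j(T)$, or $1$ if there is none.*

**Proofs:** See Appendix C.

### 4.4 The Role of Genericity

**Proposition 4 (Hardness for Fixed Coefficients).** *Assume that SAT has no randomized quasi-polynomial-time algorithm. Fix $\alpha=0.05$ and $c>0$. Then no randomized polynomial-time procedure has both of the following properties for all $X$, $a$, $s$, and $B$:*

1. *It covers $a^\top\beta$ with probability at least $0.95$ at every fixed $s$-sparse $\beta$ with $\|\beta\|_1\le B$.*
2. *Its length never exceeds $K^c\mathcal L_m(a)$, where $m=s\,2^{(\log K)^{0.9}}$.*

**Proof:** See Appendix D.

The proof is a short reduction from Foster, Karloff and Thaler (2015). It uses values of $B$ polynomial in $K$, for which the second requirement is much weaker than the length bound in Proposition 3.

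## 5 Application to Subgroup Analysis

**Coding the subgroups.** The design may contain every treatment level, every covariate level, and their interactions, together with nested or overlapping subgroup indicators. No baseline category has to be dropped. Individual coefficients may then be unidentified. The effect of a treatment within a subgroup is still a contrast $a^\top\beta$, where $a$ is the average difference between the subgroup's treated and untreated design rows. Proposition 3 applies to it directly.

**Choosing what to report.** The subgroups may be chosen by any inspection of $Y^{(1)}$, including a LASSOplus fit. They may not be chosen from $Y$ or $Y^{(2)}$. A smaller $\eta$ gives a tighter length factor but a noisier copy for this search.

**Repeated observations.** If errors are correlated within respondents with a known nonsingular covariance, one can whiten the outcome and the design and then rescale the columns. There is no design condition to recheck, and the constants $\kappa_j$ do not change under rescaling.

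## 6 Conclusion

For generic coefficients, valid intervals of near-minimax length can be computed on any design, where the benchmark is taken at a subpolynomially larger sparsity. The selected model does not have to be the true one. It only has to come close to spanning each true variable.

Several limitations remain. Coverage is averaged over the coefficients, and the error variance and the bounds $s$ and $B$ must be supplied. The constants in Section 3.2 were chosen for the proof and are too large for routine use. Corollary 2 is the natural starting point for software, but we have not studied its numerical performance. We do not know whether $\Psi_C$ can be reduced to a power of $\log B$ on every design.

## A The Bound on the Omitted Effects

### A.1 Preliminaries

A *history* is a sequence of drawn options. The state is a function of the history and $X$ alone.

The matrix $M$ is the limit of $(I+\sum_j\tau_jx_jx_j^\top)^{-1}$ as the variances of the picked variables tend to infinity. The definition and the Sherman–Morrison formula give four facts.

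- $0\preceq M\preceq I$, and $M$ decreases throughout the run. An inactive variable therefore stays inactive.
- Adding $l$ to $P$ replaces $M$ by $M-vv^\top$, where $v=Mx_l/D_l$. Note that $v^\top y=\operatorname{sc}_l$.
- $\ell_j<1$ for every $j$.
- $\sum_j\tau_jMx_jx_j^\top M=M-M^2\preceq M$.

An active variable has $\tau_j<B^4$, so each variance is doubled $O(\log B)$ times. There are at most $K+n\le2B$ draws. This proves the claim on running time.

A variance is doubled only when $\ell_j<c_j$, and no other operation increases $\ell_j$. Hence $\ell_j\le2c_j$ always. In a balanced state, every active $j$ has $c_j\le\ell_j<1$, so

$$\sum_{j\text{ active}}c_j\rho_{jl}^2\le D_l^{-2}\sum_j\tau_j(x_j^\top Mx_l)^2\le1 .$$

Each pick thus adds at most $\Lambda$ to the total credit. After $t$ draws,

$$\sum_j\ell_j\le2(1+\Lambda t).\tag{2}$$

Call a run *regular* if $\|y\|\le2B$ and, at each level $r$:

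- every pick has $|\operatorname{sc}_l|\ge\lambda_r/2$;
- at the stop, every active $j$ has $|\operatorname{sc}_j|\le2\lambda_r$.

Comparing weights, a given draw violates these conditions with probability at most $2Ke^{-q/2}+e^{-q}\le3B^{-4}$. Also $\Pr(\|\epsilon\|>B)\le N/B^2\le1/B$. Hence

$$\Pr(\|\beta\|_1\le B\text{ and the run is not regular})\le2/B.\tag{3}$$

### A.2 Moving One Coefficient

Let $M_r$ and $D_{j,r}$ be the values at the end of level $r$, with $r=0$ denoting the initial balanced state. Put

$$L=\frac{2\log K}{\log\Lambda},\qquad G=2e\,b^{2L}\le2e\exp\big(4\sqrt{\log K\log b}\big).$$

Fix $j$, a level $r\ge1$, and $y_0\in\mathbb R^N$. Let $\Pr_u$ be the law of the run on $y(u)=y_0+ux_j$. Let $\mathcal H$ be the set of histories that end at the $r$th stop with $j$ still active. For $h\in\mathcal H$ and $0\le i\le r$, define

$$I_i=\{u:|x_j^\top M_iy(u)|\le2\lambda_iD_{j,i}\},\qquad I(h)=\bigcap_{i=0}^rI_i .$$

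The set $I_i$ is an interval of length $4\lambda_i/D_{j,i}$, determined by the first $i$ levels. A regular run with history $h$ has $u\in I(h)$. For $i=0$ this follows from $\|y\|\le2B\le2\lambda_0$.

The next lemma bounds the information that the history carries about $u$, in the spirit of Dwork et al. (2015). A supremum over an empty set is zero.

**Lemma 2.** $\displaystyle\sum_{h\in\mathcal H}\ \sup_{u\in I(h)}\Pr\nolimits_u(h)\le G.$

**Proof:** We compare $\Pr_u$ with a small family of laws that do not depend on $u$.

*Large and small options.* Assign the value $\rho=\pm\rho_{jl}$ to the option $(l,\pm)$, and $\rho=0$ to *stop*. At level $i$, the log weight of an option is affine in $u$ with slope $qD_j\rho/\lambda_i$. Call the option *large* if $|\rho|>\Lambda^{-1/4}$, and *small* otherwise.

Along $h\in\mathcal H$, the credit $c_j$ starts at $1/K$ and stays below one. Thus $\sum\log(1+\Lambda\rho^2)\le\log K$, summing over the draws. A large draw contributes at least $\frac12\log\Lambda$. By concavity, a small draw contributes at least $\sqrt\Lambda\rho^2\log(1+\sqrt\Lambda)\ge\sqrt\Lambda\rho^2$. Therefore

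$$\#\{\text{large draws}\}\le L,\qquad\sum_{\text{small draws}}\rho^2\le\frac{\log K}{b^2}.\tag{4}$$

*Reference laws.* A *hint* marks at most $L$ levels and gives each marked level an index in $\{1,\dots,b\}$. There are at most $(1+nb)^L\le b^{2L}$ hints. Each hint defines a law $\widetilde\Pr$ on histories, as follows.

- At a marked level $i$, cut $I_{i-1}$ into $b$ equal pieces and let $u_i$ be the midpoint of the indexed piece. Draw options with the weights computed at $y(u_i)$. Put $b_i=b$.
- At an unmarked level, let $u_i$ be the midpoint of $I_{i-1}$. Draw with the weights at $y(u_i)$, but forbid large options. Put $b_i=1$.

The process halts at the $r$th stop or when $j$ becomes inactive. For a draw $t$ at level $i$, with $D_j$ evaluated just before the draw, define

$$\zeta_t=\frac{4q}{b_i}\,\frac{D_j}{D_{j,i-1}}\,\rho_t,\qquad Z_i=\sum_{t\text{ in level }i}\big(\zeta_t-\widetilde{\mathbb E}[\zeta_t\mid\text{past}]\big).$$

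*The likelihood ratio.* Given $h\in\mathcal H$ and $u\in I(h)$, choose the hint that marks the levels containing large draws and indexes the pieces containing $u$. Then $|u-u_i|\le4\lambda_i/(b_iD_{j,i-1})$. Moving from $u_i$ to $u$ therefore adds $\vartheta_i\zeta_t$ to the log weight, where $|\vartheta_i|\le1$ and $\vartheta_i$ is constant within the level.

Dropping forbidden options from the normalizing sum, and then using Jensen's inequality, gives

$$\frac{\Pr_u(\text{draw }t\mid\text{past})}{\widetilde\Pr(\text{draw }t\mid\text{past})}\le\frac{e^{\vartheta_i\zeta_t}}{\widetilde{\mathbb E}[e^{\vartheta_i\zeta_t}\mid\text{past}]}\le\exp\big\{\vartheta_i(\zeta_t-\widetilde{\mathbb E}[\zeta_t\mid\text{past}])\big\}.$$

Thus $\Pr_u(h)\le\widetilde\Pr(h)\exp(\sum_i|Z_i|)$. It now suffices to show, for each hint, that

$$\widetilde{\mathbb E}\Big[\mathbf 1_{\mathcal H}\exp\Big(\sum_{i=1}^r|Z_i|\Big)\Big]\le2e.\tag{5}$$

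*The martingale bound.* Since $\Lambda^{-1/4}\le1/b$ and $D_j\le D_{j,i-1}$, every permitted option has $n|\zeta_t|\le4nq/b\le1/2$. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Any random variable $x$ in this range therefore satisfies

$$\mathbb E\,e^{x-\mathbb Ex-x^2}\le(1+\mathbb Ex)e^{-\mathbb Ex}\le1.$$

Applying this at successive draws gives

$$\widetilde{\mathbb E}\exp\Big(\pm nZ_i-n^2\sum_{t\text{ in level }i}\zeta_t^2\Big)\le1.$$

Under $\widetilde\Pr$, large draws occur only at marked levels. On $\mathcal H$, (4) and $L\le\log K$ then give

$$n^2\sum_t\zeta_t^2\le\frac{16n^2q^2}{b^2}(\log K+L)\le1.$$

Hence $\widetilde{\mathbb E}[\mathbf 1_{\mathcal H}e^{n|Z_i|}]\le2e$. By convexity, $\exp(\sum_i|Z_i|)\le r^{-1}\sum_ie^{n|Z_i|}$, which proves (5). ∎

Define $U_r=\sum|\beta_j|D_{j,r}$, summing over the variables active at the end of level $r$. For $j\in S$, condition on the latent variable, $\beta_{-j}$, and $\epsilon$. The expected contribution of $j$ on regular runs is at most

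$$\kappa_j\sum_{h\in\mathcal H}D_{j,r}\int_{I(h)}\Pr\nolimits_u(h)\,du\le4\lambda_rG\kappa_j,$$

because $I(h)$ has length at most $4\lambda_r/D_{j,r}$. A variable outside $S$ contributes at most $|\beta_j|$. Consequently

$$\mathbb E[U_r\mathbf 1_{\text{regular}}]\le4\lambda_rGs.\tag{6}$$

### A.3 Counting the Picks

Let $\theta=X\beta$ and condition on $\beta$. For a history $h$ of length $t\ge1$, let $\Pi_h$ project onto the span of $M\theta$ and the vectors $v$ of its picks. This span has dimension at most $2t$.

There are at most $(2K+1)^t$ such histories, and $\Pr(\ch^2_{2t}>x)\le2^te^{-x/4}$. By a union bound, except with probability $\sum_{t\ge1}(6B^{-4})^t\le1/B$,

$$\|\Pi_h\epsilon\|^2\le2qt\quad\text{for every history }h\text{ of every length }t\ge1.\tag{7}$$

Suppose that (7) holds, $\|\beta\|_1\le B$, and the run is regular. From now on, let $t$ be the total number of draws.

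In $\theta^\top M_ry=\sum_j\beta_jx_j^\top M_ry$, active variables contribute at most $2\lambda_rU_r$. Inactive ones contribute at most $B\cdot B^{-2}\cdot2B=2$. For $r\ge1$, it follows that

$$\theta^\top M_r\theta\le2\lambda_rU_r+2+\sqrt{2qt\,\theta^\top M_r\theta},$$

and so $\theta^\top M_r\theta\le4\lambda_rU_r+4+2qt$. Also $\theta^\top M_0\theta\le\lambda_0^2$.

Let $p_r$ be the number of picks at level $r$. Their vectors satisfy $\sum vv^\top\preceq M_{r-1}\preceq I$. Hence

$$p_r\lambda_r^2/4\le\sum(v^\top y)^2\le2\theta^\top M_{r-1}\theta+4qt.$$

This yields

$$p_1\le32+\frac{36qt}{\lambda_1^2},\qquad p_r\le\frac{128U_{r-1}}{\lambda_{r-1}}+\frac{36qt}{\lambda_r^2}\quad(r\ge2).$$

Since $t=n+\sum_rp_r$ and $\sum_r36q/\lambda_r^2<1/2$, we obtain

$$t\le2n+64+256\sum_{r=1}^nU_r/\lambda_r.$$

By (6) and Markov's inequality, the last sum is at most $16Gns/\delta$ outside an event of probability $\delta/4$. Then

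$$t\le CGns,\qquad\sum_j|\beta_j|D_{j,n}\le U_n+1\le C\sqrt q\,Gns.\tag{8}$$

### A.4 From Ridge Weights to a Model

Condition on the final state and work in the range of $Q$, where $M$ is invertible. The vectors $g_j=\sqrt{\tau_j}M^{1/2}x_j$ satisfy $\|g_j\|^2=\ell_j$ and $M+\sum_jg_jg_j^\top=I$.

We use the following case of Tropp (2012, Theorem 1.1). Suppose that independent positive semidefinite matrices of dimension at most $N$ have norms at most $c$ and expectations summing to $I$. Then their sum dominates $I/2$ except with probability $Ne^{-1/(8c)}$.

Apply this to $M+\sum_{j\text{ sampled}}g_jg_j^\top/\pi_j$ with $c=1/(16\log B)$, cutting deterministic summands into small pieces. Except with probability $1/B$,

$$I+\sum_{j\text{ sampled}}\frac{\tau_j}{\pi_j}Qx_jx_j^\top Q\succeq\frac12M^{-1}.$$

The vector $f=P_T^\perp x_j$ is orthogonal to all picked and sampled columns, so $f^\top M^{-1}f\le2\|f\|^2$. By Cauchy–Schwarz, $\|f\|^2=f^\top x_j\le\sqrt2\|f\|D_{j,n}$. Thus $d_j(T)\le\sqrt2D_{j,n}$ for every $j$.

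By (2) and Markov's inequality, $|T|\le C\Lambda t\log B$ except with probability $\delta/4$.

The exceptional probabilities, including (3), total at most $4/B+\delta/2\le\delta$. Finally, $\log b=O(\log\log B)$. For large enough $C_0$, (8) therefore bounds both $|T|$ and $\sum_j|\beta_j|d_j(T)$ by $s\Psi_{C_0}$. In particular, $T$ is not reset. This proves Proposition 1. ∎

## B The Lower Bound

We may replace $T$ by a subset that is a basis of its span. Write

$$d_j=d_j(T),\qquad t_0=2(1-\gamma)z_\alpha,\qquad\omega=\omega_T(t_0,R),\qquad\epsilon_0=\Phi(-t_0/2)-\alpha>0.$$

Assume $\omega>0$, as otherwise there is nothing to prove.

### B.1 Writing a Dense Vector as an Expectation

For $d_j>0$, let $f_j\in\mathbb R^K$ be supported on $T\cup\{j\}$, with $j$th entry $1/d_j$ and $Xf_j=P_T^\perp x_j/d_j$.

Given $\Delta$ feasible for the modulus, let $F$ equal $\operatorname{sgn}(\Delta_j)f_j$ with probability $d_j|\Delta_j|/R$, and zero with the remaining probability. Then

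$$\Delta=\Delta^0+R\,\mathbb EF,\qquad\|XF\|\le1,\tag{9}$$

where $\Delta^0$ is supported on $\{j:d_j=0\}$. Both summands are feasible, since their images under $X$ are orthogonal.

The vectors $(x_j,a_j)$ with $d_j=0$ span at most $|T|+1$ dimensions. We can therefore take $\Delta^0$ to have at most $|T|+1$ nonzero entries without changing $X\Delta$ or $a^\top\Delta$. Put $T'=T\cup\operatorname{supp}(\Delta^0)$, so that $|T'|\le2|T|+1$.

Let $A=a^\top\Delta$. If $\omega<\infty$, choose $\Delta$ with $A\ge\omega/2$ and $A$ arbitrarily close to $\omega$. If $\omega=\infty$, note that $a^\top\mathbb EF$ is bounded over all choices of $\Delta$. We can then take $F=0$ and $A$ arbitrarily large. In both cases it suffices to prove $\mathcal L_m(a)\ge(1-\gamma)A$.

We append the contrast to the design as an extra row. Define

$$a_0=\frac{\gamma A}{2z_{\epsilon_0/20}},\qquad\overline X=\begin{pmatrix}X\\a^\top/a_0\end{pmatrix}.$$

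The vectors $\pm\min(t_0,1)f_j$ and $\pm R\,\mathbb EF$ are feasible. Hence there is a constant $C_1\ge1$, depending only on $\alpha$ and $\gamma$, with

$$\|\overline XF\|\le C_1,\qquad\|R\,\overline X\,\mathbb EF\|\le C_1.\tag{10}$$

### B.2 Matching Moments

Let $J=\lceil\log R\rceil+1$. Bernstein's inequality gives $|p'(0)|\le J\max_{[-1,1]}|p|$ for polynomials $p$ of degree at most $J$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]$, of total variation at most $J$, with $\int p\,d\mu=p'(0)$ for these polynomials.

Draw a point from $|\mu|/J$ and multiply it by the sign of $\mu$ there, placing any remaining probability at zero. The resulting variable $V\in[-1,1]$ has mean $1/J$, and its odd moments of orders $3$ through $J$ vanish.

For a constant $C_2\ge1$ chosen below, put

$$\nu=\lceil C_2RJ\rceil,\qquad t=RJ/\nu\le1/C_2.$$

Let $U$ be uniform on $[0,1]$, with $U$, $V$, and $F$ independent. Let $W$ be the sum of $\nu$ independent copies of $tUVF$. Then $2\,\mathbb EW=R\,\mathbb EF$.

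**Lemma 3.** *Let $g\sim\mathcal N(0,I_{N+1})$ be independent of $W$. If $C_2$ is large enough, depending only on $\alpha$ and $\gamma$, the laws of*

$$\overline XW+g\qquad\text{and}\qquad\overline X(-W+R\,\mathbb EF)+g$$

*are within $\epsilon_0/10$ in total variation.*

**Proof:** For a Borel set $E$, let $\varphi(y)=\Pr(y+g\in E)$. Differentiating the normal density and applying Cauchy–Schwarz gives

$$|\partial_u^i\varphi|\le\sqrt{i!}\,\|u\|^i,\qquad|\partial_u\partial_v\varphi|\le\sqrt2\,\|u\|\|v\|.$$

Let $u=tUV\overline XF$ and $v=2\,\mathbb Eu=R\,\overline X\,\mathbb EF/\nu$. By (10), $\|u\|\le C_1t$ and $\|v\|\le C_1/\nu\le C_1t$.

Expand $\varphi(y+u)-\varphi(y-u)$ to order $J$. The even terms cancel, and the odd terms beyond the first have mean zero. Thus

$$\big|\mathbb E[\varphi(y+u)-\varphi(y-u)]-\partial_v\varphi(y)\big|\le2(C_1t)^{J+1}.$$

The bound on mixed derivatives gives

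$$|\varphi(y-u+v)-\varphi(y-u)-\partial_v\varphi(y)|\le\sqrt2\|v\|(\|u\|+\|v\|)\le3C_1^2t/\nu.$$

Both bounds are uniform in $y$. Replace the $\nu$ summands $u$ by $-u+v$, one at a time. The total variation distance is at most

$$2\nu(C_1t)^{J+1}+3C_1^2t\le4C_1(e^2C_1/C_2)^J+3C_1^2/C_2,$$

where we used $\nu\le2C_2RJ$ and $RJ\le e^{2J}$. The right side tends to zero as $C_2$ grows, uniformly in $J\ge1$. ∎

### B.3 Two Generic Priors

Let $\xi$ be independent of $W$, with independent $\mathcal N(0,\sigma_0^2)$ entries on $T'$ and zeros elsewhere. Define

$$\beta^+=\xi+\Delta^0+W,\qquad\beta^-=\xi-W.$$

By Lemma 3 and (9), the laws of $\overline X\beta^++g$ and $\overline X(\beta^-+\Delta)+g$ are within $\epsilon_0/10$.

Let $W'$ be $W$ with its entries on $T'$ set to zero. The vector $W$ is bounded and $\Delta^0$ is supported on $T'$. For large $\sigma_0$, the laws of $\beta^\pm$ are therefore within $\epsilon_0/10$ of those of $\xi\pm W'$.

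The vectors $\xi\pm W'$ have at most $\nu+|T'|$ nonzero entries. They are also $(\nu+|T'|)$-generic. To see this, take the copies of $(V,F)$ as the latent variable, so that the coordinates are conditionally independent.

- A centered normal coordinate has $\kappa_j\le1$.
- Any other nonzero coordinate is a sum of some number $n_j$ of uniform variables, each on an interval with an endpoint at zero. If the longest interval has length $l_j$, the sum has density at most $1/l_j$ and magnitude at most $n_jl_j$. Thus $\kappa_j\le n_j$, and $\sum_jn_j\le\nu$.

For $C$ large enough, $\nu+|T'|\le m$.

### B.4 The Testing Argument

Suppose $\widehat\psi$ satisfies Definition 2 with $l<(1-\gamma)A$. Under each of $\beta^\pm$, its error probability is then at most $\alpha+\epsilon_0/10$. In particular,

$$\Pr\big(\widehat\psi(X\beta^-+\epsilon)-a^\top\beta^->l/2\big)\le\alpha+\epsilon_0/10.\tag{11}$$

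Write $g=(\epsilon,g_0)$. By the choice of $a_0$, $\Pr(|a_0g_0|>\gamma A/2)=\epsilon_0/10$. Therefore

$$\Pr\big(\widehat\psi(X\beta^++\epsilon)-(a^\top\beta^++a_0g_0)<-l/2-\gamma A/2\big)\le\alpha+2\epsilon_0/10.$$

This event depends only on $\overline X\beta^++g$ and the estimator's randomization. We may replace $\beta^+$ by $\beta^-+\Delta$ at a cost of $\epsilon_0/10$. Removing $a_0g_0$ costs another $\epsilon_0/10$ and lowers the threshold by $\gamma A/2$. Since $A-\gamma A-l/2>l/2$, we obtain

$$\Pr\big(\widehat\psi(X\beta^-+X\Delta+\epsilon)-a^\top\beta^-\le l/2\big)\le\alpha+4\epsilon_0/10.\tag{12}$$

Given $\beta^-$, the events in (11) and (12) are the two errors of one test between normal laws whose means differ by $X\Delta$. Because $\|X\Delta\|\le t_0$, the Neyman–Pearson lemma bounds the sum of their probabilities below by $2\Phi(-t_0/2)=2\alpha+2\epsilon_0$. This contradicts (11) and (12), and proves Proposition 2. ∎

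## C Coverage and Length

**Coverage.** Since $\sigma_1\ge1$, the vector $\beta/\sigma_1$ is $s$-generic. Proposition 1, applied to $Y^{(1)}/\sigma_1$, gives $\sum_j|\beta_j|d_j(T)\le R$ except with probability $\delta+\Pr(\|\beta\|_1>B)$. On that event, every reported contrast satisfies

$$|w^\top Y^{(2)}-a^\top\beta|\le|w^\top\epsilon^{(2)}|+R\mu,\qquad\epsilon^{(2)}=Y^{(2)}-X\beta.$$

The error $\epsilon^{(2)}$ is independent of $\beta$ and of everything used to choose $T$, $k$, and the contrasts.

For $x\ge z_{1/4}$ we have $\Phi(-(1+\gamma)x)\le e^{-\gamma x^2}\Phi(-x)\le e^{-0.4\gamma}\Phi(-x)$. A conditional union bound shows that $|w^\top\epsilon^{(2)}|>z\|w\|$ for some reported contrast with probability at most $\alpha e^{-0.4\gamma}=\alpha-\delta$. This proves the first part of Proposition 3.

**Length.** The sets $\{\Delta:\|X\Delta\|\le z\}$ and $\{\Delta:\sum_jd_j(T)|\Delta_j|\le R\}$ are convex and contain zero in their interiors. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). This says that $H(a)=\omega_T(z,R)$.

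With $t_0=2(1-\gamma)z_\alpha\le2z$, rescaling feasible vectors and applying Proposition 2 gives

$$2H(a)=\omega_T(2z,2R)\le\frac{2z}{t_0}\,\omega_T(t_0,2R)\le\frac{(1+\gamma)^{3/2}}{(1-\gamma)^2}\,\frac{z_{\alpha/(2k)}}{z_\alpha}\,\mathcal L_m(a)\tag{13}$$

whenever $m\ge C\{\operatorname{rank}(X_T)+R\log2R\}$. We always have $|T|\le R$. Since $s\le K\le B$, this value of $m$ is at most $s\Psi_C$ for a larger $C$. ∎

**Corollary 1.** Let $\Delta$ be feasible for $\omega_T(z,R)$ and decompose it as in (9). For independent copies $F_i$ of $F$, put $\widetilde\Delta=\Delta^0+(R/\nu)\sum_{i=1}^\nu F_i$. This vector has at most $\nu+2|T|+1$ nonzero entries, has mean $\Delta$, and satisfies $\mathbb E\|X\widetilde\Delta\|^2\le z^2+R^2/\nu$. Hence

$$a^\top\Delta=\mathbb E\,a^\top\widetilde\Delta\le v_{\nu+2|T|+1}(a)\sqrt{z^2+R^2/\nu}.\qquad∎$$

**Corollary 2.** Lemma 1 and Markov's inequality give $\sum_j|\beta_j|d_j(T)^2\le R$ except with probability $\delta$. Coverage follows as above. The constraint $\sum_jd_j(T)^2|\Delta_j|\le R$ implies $\sum_jd_j(T)|\Delta_j|\le R/\phi$. By the same duality, the half-length is at most $\omega_T(z,R/\phi)$. Now apply (13) with $R/\phi$ in place of $R$. ∎

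## D Hardness for Fixed Coefficients

We use Foster, Karloff and Thaler (2015, Proposition 6). Under our hypothesis, there are a polynomial $N=N(p)$, a sparsity $s=s(p)$, and a gap $g=2^{\Omega((\log p)^{0.95})}$ such that no randomized quasi-polynomial-time algorithm distinguishes the following cases for a Boolean $N\times p$ matrix $A$:

- (i) Some $x\in\{0,1\}^p$ has $Ax=\mathbf 1$ and $\|x\|_0\le s$.
- (ii) Every $x\in\mathbb R^p$ with $\|Ax-\mathbf 1\|\le1$ has $\|x\|_0\ge gs$.

We may assume that $A$ has no zero columns, by replacing them with copies of another column. Let $X$ be $[\mathbf 1,A]$ with columns scaled to unit length, so that $K=p+1$. Let $a^\top\beta$ be the coefficient on the unscaled column $\mathbf 1$. Suppose a procedure as in Proposition 4 exists, and run it on

$$Y=t\mathbf 1+\epsilon,\qquad t=19K^c\sqrt N,\qquad B=tKN.$$

A polynomial-time procedure reads only polynomially many bits of $Y$, and these can be simulated with negligible error.

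In case (i), two $s$-sparse vectors of $\ell_1$ norm at most $B$ give this same law for $Y$. One has $a^\top\beta=t$ and the other has $a^\top\beta=0$. With probability at least $0.9$, the interval contains both values and so has length at least $t$.

In case (ii), $2m<gs$ for large $p$. Every $2m$-sparse $\Delta$ then satisfies $|a^\top\Delta|\le\|X\Delta\|$. For any $m$-sparse $\beta$, best subset regression of size $m$ has $\|X(\widehat\beta-\beta)\|\le2\|\epsilon\|$. This is at most $2\sqrt{20N}$ with probability at least $0.95$. Hence $\mathcal L_m(a)\le18\sqrt N$, and the procedure's interval is always shorter than $t$.

The length of the interval thus distinguishes the two cases, which is a contradiction. ∎
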